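# Almost Sequential Boltzmann Machines: a Linear Loss of Consensus at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound is presented for Boltzmann machines in which every trial selects each unit independently with probability $\alpha$, and in which the absolute strengths at each unit sum to at most 1. For large $n$ and any $\alpha\ge\exp(-n^{1/100})$ we construct such a machine with $n$ units, depending on $\alpha$, that fails at every fixed temperature. From any initial configuration, once a number of trials polynomial in $1/\alpha$ has passed, its consensus is with high probability at least $\delta n$ below the optimum. The constant $\delta>0$ is absolute. Conversely, if $\ln(1/\alpha)/n\to\infty$, every such machine has expected stationary loss $o(n)$ at a suitable temperature.

**Keywords:** Boltzmann machines, synchronous parallelism, Gibbs sampling, lower bounds.

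## 1 Introduction

A Boltzmann machine [Ackley, Hinton & Sejnowski, 1985] maximizes a quadratic consensus function by random changes of two-state units. If adjacent units never change together, its stationary distribution is the Gibbs distribution. At inverse temperature $\tau$, a machine with $n$ units then has expected consensus within $(n\ln2)/\tau$ of the optimum.

Zwietering & Aarts [1989] ask what remains of this guarantee when a fraction $\alpha$ of the units is selected in each trial, regardless of adjacency. They conjecture that the machine maximizes a mixture of the consensus and a pseudo consensus, with weights $1-\alpha$ and $\alpha$. From this they derive a critical amount of parallelism below which nothing is lost. If the total strength at each unit is bounded, their conjecture also implies a loss of only $O(\alpha n)$.

It is known that the limit $\tau\to\infty$ with $\alpha$ fixed can miss the optimal configurations. See Trouvé [1988], Ferrari, Frigessi & Schonmann [1993] and, for potential games, Alós-Ferrer & Netzer [2010]. These are the closest earlier results. A counterexample of fixed size is, however, cured by stopping at a finite $\tau$ and taking $\alpha$ small. Indeed, Marden & Shamma [2012] recover the optima of any fixed potential game by letting $\alpha$ decrease quickly enough with $\tau$. Bounds uniform in $n$ are available for related perturbations of the Gibbs sampler under high-temperature conditions [De Sa, Olukotun & Ré, 2016; Daskalakis, Dikkala & Jayanti, 2018; Lin, Smith & Zhao, 2026]. This leaves open a much weaker form of the prediction: does a small amount of parallelism cause only a small loss per unit, when the temperature is chosen as well as possible?

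We show that it does not. The worst-case loss per unit stays above an absolute constant even for $\alpha=\exp(-n^{1/100})$, when almost every trial that selects a unit selects only one. The loss appears even if the machine is started in an optimal configuration.

The construction works like a gear train. Rare simultaneous updates make the response of a three-unit path slightly asymmetric, and such paths exert a torque proportional to $\alpha$ on a ring of units. About $\ln(1/\alpha)$ further rings follow, each turning three times more slowly than its predecessor. The torque is thereby amplified until it turns the last ring away from its optimal position. Rings of this kind, and their rotation under asymmetric connections, come from neuroscience [Ben-Yishai, Bar-Or & Sompolinsky, 1995; Zhang, 1996]. Here all connections are symmetric. Owen & Horowitz [2023] obtain exponential sensitivity in a different nonequilibrium model, using widely separated rates.

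Section 2 fixes the model and Section 3 describes the construction. The lower bound is proved in Section 4. Section 5 contains its consequences and the converse bound, and Section 6 lists what remains open.

## 2 Parallel Boltzmann Machines: Preliminaries

**Definition 1** A *Boltzmann machine* with $n$ units has configurations $x\in\{0,1\}^n$ and *consensus* $C(x)=\sum_{u\le v}s_{uv}x_ux_v$, where $s_{uv}=s_{vu}$. Its *width* is $\max_u\sum_v|s_{uv}|$. The *loss* of $x$ is $\max C-C(x)$.

**Definition 2** Let $0<\alpha\le1$ and $\tau\ge0$. In a *trial*, each unit is selected independently with probability $\alpha$. Each selected unit $u$ independently changes its state with probability $A_u=(1+e^{-\tau\Delta C(u)})^{-1}$, where $\Delta C(u)$ is the change in consensus if $u$ alone changes. The transition matrix is denoted by $P$.

This is a fair generation mechanism in the sense of Zwietering & Aarts [1989].

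We mostly use spins $\sigma_u=2x_u-1$. Up to a constant the consensus then has the form
$$H(\sigma)=\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_ub_u\sigma_u .$$
With the *field* $h_u=b_u+\sum_{v\ne u}J_{uv}\sigma_v$ we have $A_u=(1+e^{2\tau\sigma_uh_u})^{-1}$.

Let $\sigma^u$ be $\sigma$ with $u$ changed, and put $\nabla_uF(\sigma)=F(\sigma^u)-F(\sigma)$. For a set $S$ of units, put $\nabla_S=\prod_{u\in S}\nabla_u$ and $A_S=\prod_{u\in S}A_u$. Changing a set $S'$ of units turns $F$ into $\sum_{S\subseteq S'}\nabla_SF$. Hence
$$PF-F=\sum_{S\ne\emptyset}\alpha^{|S|}A_S\nabla_SF. \tag{1}$$
The first-order part $L=\sum_uA_u\nabla_u$ is the generator of the sequential machine. It is reversible for the Gibbs distribution $\pi\propto e^{\tau H}$. We write
$$\rho_u=L\sigma_u=-2\sigma_uA_u=\tanh(\tau h_u)-\sigma_u .$$

For a $2\pi$-periodic function $F$, let $\operatorname{Av}F=\frac1{2\pi}\int_0^{2\pi}F$.

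**Property 1** [Trefethen & Weideman, 2014] If $F$ is $2\pi$-periodic, and is analytic and bounded by $K$ for $|\operatorname{Im}\varphi|<a$, then its mean over $m$ equally spaced angles differs from $\operatorname{Av}F$ by at most $2K/(e^{am}-1)$.

Throughout, $c$ denotes a positive constant whose value may change.

## 3 The Construction

Very small and very large $\tau$ are handled by a three-unit machine, the trap, which is in the spirit of the known counterexamples. The range in between requires the gear machine, which is driven by three-unit motors.

**The Trap**

The *trap* has consensus $-3x_1x_2+4(x_1+x_2)x_3-6x_3$. Its optimal configurations are $000$, $100$ and $010$. All others have loss at least 1.

**Lemma 1** *From any initial configuration, the probability that the trap is not optimal after $t$ trials is at least*

(i) $\alpha^4/64$, *if* $t\ge2$;

(ii) $\frac12(1+e^{6\tau})^{-1}$, *if* $t\ge1/\alpha$;

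(iii) $\frac12$, *if* $\alpha\le10^{-5}$, $\tau\ge5\ln(1/\alpha)$ *and* $t\ge\alpha^{-5}$.

**Proof**
A unit ends a trial in a weakly preferred state with probability at least $\alpha/2$, and at least $1/2$ if it is already there. This gives the following bounds for one trial.

| from | to | probability at least |
|---|---|---|
| optimal | $000$ | $\alpha/8$ |
| $000$ | $110$ | $\alpha^2/8$ |
| $x_3=1$ | $110$ or $111$ | $\alpha^2/4$ |
| $110$ | $x_3=1$ | $\alpha/2$ |
| $110$ | $111$ | $(1-\alpha)^2\alpha/2$ |
| $111$ | $111$ | $\max(1/8,\,1-3e^{-\tau})$ |

Part (i) follows by considering the last two trials. For (ii), consider the last trial that selects unit 3. For (iii), every configuration leads to $111$ in three trials with probability at least $\alpha^4/512$. The probability of not being in $111$ is therefore at most $(1-\alpha^4/512)^{\lfloor t/3\rfloor}+9e^{-\tau}\cdot512\alpha^{-4}\le\frac12$. ∎

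**The Motor**

A *motor* is a path of three spins $\xi=(\xi_1,\xi_2,\xi_3)$ with
$$\tau h_1=\tau h_2=y_1+\gamma\xi_3,\qquad \tau h_3=y_2+\gamma(\xi_1+\xi_2).$$
Let $\mathcal L=(P-I)/\alpha$, which by (1) is also defined at $\alpha=0$. Let $\bar\xi(y)$ be the stationary mean of $\xi$.

**Lemma 2** *Let $\alpha\in[0,\frac12]$, $\gamma\in[0,1]$ and $|y|\le1$.*

(i) *There is a function $\Psi(\xi;y)\in\mathbb R^3$ with $\mathcal L\Psi=\bar\xi-\xi$. Both $\Psi$ and $\bar\xi$ are bounded and analytic on a complex neighbourhood of this set of parameters.*

(ii) *There is a number $\Delta=\Delta(\alpha,\gamma)\ge c\alpha\gamma^5$ such that*
$$\partial_{y_2}(\bar\xi_1+\bar\xi_2)-\partial_{y_1}\bar\xi_3=\Delta+O(\alpha|y|). \tag{2}$$

**Proof**
(i) The generator $\mathcal L$ is irreducible and analytic on a compact set of parameters. Normalize $\Psi$ to vanish at one state and apply Cramer's rule.

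(ii) At $\alpha=0$ the stationary distribution is Gibbsian. Then $(\bar\xi_1+\bar\xi_2,\bar\xi_3)$ is the gradient of the logarithm of the partition function, and the left side of (2) vanishes. So that side is $\alpha$ times an analytic function. It remains to compute its value $\Delta$ at $y=0$.

Put $\lambda=\tanh\gamma$, $\kappa=\frac12\tanh2\gamma=\lambda/(1+\lambda^2)$ and $\beta=\alpha/(2-\alpha)$. At $y=0$, stationarity of $K=\mathbb E\xi_1\xi_2$ and $K'=\mathbb E\xi_1\xi_3$ gives
$$K=(1-\beta)\lambda K'+\beta\lambda^2,\qquad K'=\tfrac{1-\beta}2\big(\lambda+\kappa(1+K)\big)+2\beta\lambda\kappa K'.$$
Solving these equations yields
$$\lambda^2-K=\frac{\beta(1-\beta)\lambda^2(1-2\lambda\kappa)}{1-\lambda\kappa(1+\beta)^2/2}.$$
The means satisfy $\bar\xi_u=\mathbb E\tanh\tau h_u$. To first order in $y$ this reads
$$\bar\xi_1=\bar\xi_2=\lambda\bar\xi_3+(1-\lambda^2)y_1,\qquad \bar\xi_3=2\kappa\bar\xi_1+\big(1-2\kappa^2(1+K)\big)y_2 .$$
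Consequently
$$\Delta=\frac{4\lambda\kappa^2(\lambda^2-K)}{1-2\lambda\kappa}=\frac{4\beta(1-\beta)\lambda^3\kappa^2}{1-\lambda\kappa(1+\beta)^2/2}\ge c\alpha\gamma^5 .\qquad∎$$

**The Gear Machine**

Let $\eta>0$ be a sufficiently small absolute constant, and let the integer $k$ be sufficiently large given $\eta$. Put
$$m=k^3,\quad M=k^{10},\quad R=k^{48},\quad N=R^2,\quad \varepsilon=k^{-6}.$$
Put $a_\nu=\operatorname{Av}[e^{i\nu\varphi}\operatorname{sgn}\cos\varphi]$, so that $a_1=\frac2\pi$, $a_3=-\frac2{3\pi}$ and $a_9=\frac2{9\pi}$.

**Definition 3** The *gear machine* consists of *gears* $0,\dots,k$ and $R$ motors. Gear $j$ has $M_j$ units, where
$$M_0=N,\qquad M_j=m\big\lceil\max(M,(3/4)^{k-j}N)/m\big\rceil\quad(1\le j\le k).$$
Every unit $u$ has an angle $\varphi_u$, one of the $m$ multiples of $2\pi/m$. Each gear is divided into *layers* containing one unit of each angle. There are $R/m$ motors at each angle. With $W_j=\min(M_j,M_{j+1})$, the nonzero coefficients are as follows.

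1. For $u,v$ in different layers of gear $j$: $J_{uv}=\cos(\varphi_u-\varphi_v)/M_j$.
2. For $u$ in gear $j$ and $v$ in gear $j+1$: $J_{uv}=-\eta W_j\cos(3\varphi_u-9\varphi_v)/(M_jM_{j+1})$.
3. For $u$ in gear $k$: $b_u=-\eta a_9\cos3\varphi_u$.
4. Within each motor: $J_{13}=J_{23}=1/k$.
5. For $v$ in gear 0: $J_{uv}=\varepsilon\cos(\varphi_u-\varphi_v)/N$ if $u$ is unit 1 or 2 of a motor, and $J_{uv}=\varepsilon\sin(\varphi_u-\varphi_v)/N$ if $u$ is unit 3.

In the analysis of this machine, $n$ denotes its number of units. We have $n\le6N$, $M_1=M$, $M_k=N$, and $1\le M_{j+1}/M_j\le\frac32$ for $j\ge1$. Also $|b_u|+\sum_v|J_{uv}|\le2$ for all $u$. The analysis assumes
$$e^{-k}\le\alpha\le e^{1-k},\qquad 1/\eta\le\tau\le k/100. \tag{3}$$

Define
$$z_j^{(\nu)}=\frac1{M_j}\sum_{u\in\text{gear }j}\sigma_ue^{i\nu\varphi_u},\qquad z_j=z_j^{(1)}=r_je^{i\theta_j},$$
with $\theta_j=0$ if $r_j=0$. We use the conventions $W_{-1}=0$, $W_k=M_k$, $z_{k+1}^{(9)}=a_9$ and $\theta_{k+1}=0$.

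The field on a layer of gear $j$ is a trigonometric polynomial in the angle, of degree at most 9 and with bounded coefficients. It is close to
$$f_j(\varphi)=r_j\cos(\varphi-\theta_j)+g_j(\varphi),$$
where
$$g_j(\varphi)=-\frac{\eta}{M_j}\operatorname{Re}\Big(W_je^{3i\varphi}\,\overline{z_{j+1}^{(9)}}+W_{j-1}e^{9i\varphi}\,\overline{z_{j-1}^{(3)}}\Big).$$
The difference is $O(m/M_j)$ from omitting the layer itself, plus $O(\varepsilon R/N)$ from the motors if $j=0$. The function $\tanh\tau h$ is bounded on a strip of width $c/k$. By Property 1, means over a layer may therefore be replaced by $\operatorname{Av}$ with error $O(e^{-ck^2})$. Thus, for $\nu=1,3,9$,
$$Lz_j^{(\nu)}=\operatorname{Av}[e^{i\nu\varphi}\tanh\tau f_j]-z_j^{(\nu)}+O\big(k^{-1}M_j^{-1/2}\big). \tag{4}$$

A motor at angle $\varphi$ has parameters $\gamma=\tau/k$ and $y=\tau\varepsilon r_0\big(\cos(\varphi-\theta_0),\sin(\varphi-\theta_0)\big)$. For a motor unit $u$, let $\bar\sigma_u$ and $\Psi_u$ be the corresponding components of $\bar\xi(y)$ and $\Psi(\xi;y)$.

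Finally, regard the angles in Definition 3 as real variables. For $u$ in gear $j$ put
$$w_u=3^{-j}\,\partial h_u/\partial\varphi_u ,$$
and use the same formula with $j=0$ for motor units. Note that $w_u$ does not depend on $\sigma_u$. The next lemma says that all torques cancel, up to an exponentially small error, except that of the motors.

**Lemma 3** *There is a number $T\ge c\alpha k^{31}$ such that, in every configuration,*
$$\sum_{u\text{ in gears}}w_u\rho_u+\sum_{u\text{ in motors}}w_u(\bar\sigma_u-\sigma_u)=-T\big(r_0^2+O(1/k)\big).$$

**Proof**
Increase the angles in gear $j$ at rate $3^{-j}$, and those of the motors at rate 1. No $J_{uv}$ changes, and the biases change at rate $O(3^{-k})$. Differentiating $H$ gives $\sum_uw_u\sigma_u=O(3^{-k}N)$.

On a layer, $w_u\tanh\tau h_u$ is a multiple of the derivative of the periodic function $\ln\cosh\tau h$. Its sum over all gears is therefore $O(ne^{-ck^2})$.

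By Lemma 2(i), Property 1 also applies to the motors. Up to an error $O(ne^{-ck^2})$,
$$\sum_{u\text{ in motors}}w_u\bar\sigma_u=\frac R{2\pi\tau}\oint_{|y|=\tau\varepsilon r_0}(\bar\xi_1+\bar\xi_2)\,dy_1+\bar\xi_3\,dy_2=-\tfrac12R\tau\varepsilon^2r_0^2\big(\Delta+O(\alpha\tau\varepsilon)\big),$$
using Green's theorem and (2). Take $T=\frac12R\tau\varepsilon^2\Delta$. Since $\Delta\ge c\alpha(\tau/k)^5$, we have $\alpha\tau\varepsilon=O(\Delta/k)$ and $T\ge c\alpha k^{31}$. The remaining errors are $o(\alpha)$, because $3>e$. ∎

## 4 Main Result

**Theorem 1** *There are absolute constants $\delta,D,n_0>0$ with the following property. For every $n\ge n_0$ and every $\alpha\in[\exp(-n^{1/100}),1]$ there is a Boltzmann machine with $n$ units and width at most 1 such that, for every fixed $\tau\ge0$, every initial configuration and every $t\ge(2/\alpha)^D$,*
$$\mathbb P\{\text{the loss after }t\text{ trials is less than }\delta n\}\le\exp(-n^{1/30}).$$
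*The same bound holds in the stationary distribution.*

The essential case is the following.

**Theorem 2** *There are constants $c,D'>0$ such that, for large $k$ and under (3), the gear machine has expected loss at least $cN$ after any $t\ge e^{D'k}$ trials, from any initial configuration.*

Let $\mu$ be the distribution after $t$ trials. For small $p>0$ we work with the smoothed distribution
$$q=p\sum_{s\ge0}(1-p)^s\mu P^s ,$$
which has full support. In Sections 4.1–4.3, $\mathbb E$ is expectation under $q$. From $q=(1-p)qP+p\mu$ we obtain
$$|\mathbb E(PF-F)|\le2p\max|F|. \tag{5}$$
The same equation gives $(1-p)q(\sigma^u)P(\sigma^u,\sigma)\le(p+\alpha n)q(\sigma)$, and we have $P(\sigma^u,\sigma)\ge\alpha e^{-4\tau}/4$. So for $p\le\alpha$, with $\Lambda=e^{k/20}$,
$$q(\sigma^u)\le\Lambda q(\sigma),\qquad A_u\ge1/\Lambda,\qquad n\le\Lambda. \tag{6}$$

### 4.1 The Gears Do Not Slip

**Definition 4** Let $\psi_j\in(-\frac{3\pi}2,\frac\pi2]$ be congruent to $3\theta_j-9\theta_{j+1}$ modulo $2\pi$, for $0\le j\le k$. A configuration is *regular* if

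(a) $|z_j^{(\nu)}-a_\nu e^{i\nu\theta_j}|\le\eta^{1/3}$ for all $j\le k$ and $\nu=1,3,9$, and

(b) $|\cos\psi_j|>\frac18$ for all $j<k$.

A set is *negligible* if for every constant $B$ there is a constant $B'$ such that its $q$-probability is at most $e^{-Bk}$ whenever $p\le e^{-B'k}$ and $k$ is large.

All estimates below are uniform in $\alpha,\tau,\mu$ and $j$. We use an exponential drift argument in the manner of Hajek [1982].

**Lemma 4** *Let $K>0$ and $a<a'<b$ be constants, and let $E$ be negligible. Suppose that $|\nabla_uX|\le K/M$ everywhere, and that*
$$LX\le-\frac1K\Big(n^{-2}+M\sum_u(\nabla_uX)^2\Big)\quad\text{on }\{a\le X<b\}\setminus E.$$
*Then $\{a'\le X<b\}$ is negligible.*

**Proof**
Let $V=e^{\lambda X}$, where $\lambda$ is a constant multiple of $k$. Changing one unit multiplies $V$ by at most $e$. By (1),
$$PV-V\le\alpha V\Big(\lambda LX+\lambda^2\sum_u(\nabla_uX)^2+O(\alpha n^2)\Big).$$
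This is at most $-\alpha V/n^2$ on $\{a\le X<b\}\setminus E$, and at most $V$ everywhere. The truncation $\min(V,e^{\lambda b})$ satisfies the same bounds where $X<b$, and cannot increase where $X\ge b$. Applying (5) to it gives
$$\alpha n^{-2}e^{\lambda a'}q\big(\{a'\le X<b\}\setminus E\big)\le e^{\lambda a}+e^{\lambda b}\big(q(E)+2p\big).$$
Choose first $\lambda/k$ and then $B'$ sufficiently large. ∎

**Lemma 5** *The non-regular configurations form a negligible set.*

**Proof**
It suffices to treat each $j$ separately, and we omit the index where possible. In this proof $c$ and the constants in $O(\cdot)$ do not depend on $\eta$.

*Step 1: the amplitude stays away from zero.* Let $I=\operatorname{Av}[\cos(\varphi-\theta)\tanh\tau f]$. We claim that $I\ge2r$ for $r\le\hat r$, where $\hat r>0$ is absolute.

We have $g(\varphi+\pi/3)=-g(\varphi)$ and $|g'|\le12\eta$. In particular $\tanh\tau g$ has no first harmonic, so
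$$I=\operatorname{Av}\big[\cos(\varphi-\theta)(\tanh\tau f-\tanh\tau g)\big].$$
This integrand is nonnegative. Choose a zero $\varphi_0\in[\theta-\pi/3,\theta]$ of $g$, and put $v=\max(r/3,1/\tau)$. If $|s|\le\min(\frac1{10},\frac v{12\eta})$, then $g\in[-v,0]$ at one of the points $\varphi_0+s$ and $\varphi_0+\pi/3+s$. At both points $\cos(\varphi-\theta)\ge\frac13$. So at one of them the integrand is at least
$$\tfrac13\big(\tanh\tau(g+r/3)-\tanh\tau g\big)\ge cr/v .$$
Indeed, the interval $[\tau g,\tau g+\tau r/3]$ either contains 0 and has length at least 1, or lies in $[-1,1]$. Hence $I\ge cr\min(1/v,1/\eta)$, which proves the claim for small $\hat r$ and $\eta$.

The function $f$ has a zero and a bounded derivative. So at least a fraction $c/k$ of the units of the gear have $|\tau h_u|\le1$, and hence $A_u\ge c$. For $r\le\hat r$, (4) now gives
$$L(r^2)=2\operatorname{Re}(\bar z\,Lz)+\frac4{M_j^2}\sum_{u\in\text{gear }j}A_u\ge2r^2-O\Big(\frac r{k\sqrt{M_j}}\Big)+\frac c{kM_j}\ge r^2+\frac c{2kM_j}.$$
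Also $M\sum_u(\nabla_ur^2)^2=O(r^2+M_j^{-2})$. Lemma 4 with $X=-r^2$ shows that $\{r\le\hat r/2\}$ is negligible.

In the next two steps we replace $e^{i\theta}$ by $z/\max(r,\hat r/4)$ when defining $X$. This changes nothing near $\{r>\hat r/2\}$. Each $X$ then depends on at most two gears, with $\nabla_uX=O(1/M_i)$ for $u$ in gear $i$. To apply Lemma 4 it thus suffices to bound $LX$ by a negative constant.

*Step 2: condition (a).* For $r>\hat r/2$, since $|g|\le2\eta$ and $\tau\ge1/\eta$,
$$\operatorname{Av}|\tanh\tau f-\operatorname{sgn}\cos(\varphi-\theta)|=O(\eta). \tag{7}$$
By (4), $Lz^{(\nu)}=a_\nu e^{i\nu\theta}-z^{(\nu)}+O(\eta)$. Therefore $L\theta=\operatorname{Im}(Lz/z)+O(1/M)=O(\eta)$, for a local branch of $\theta$. The function
$$X=\sum_{\nu=1,3,9}|z^{(\nu)}-a_\nu e^{i\nu\theta}|^2$$
thus satisfies $LX=-2X+O(\eta)$. By Lemma 4, $X=O(\eta)$ outside a negligible set. This implies (a).

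*Step 3: condition (b).* Assume (a). From (4) and $\operatorname{Av}[f'\tanh\tau f]=0$ we get $L\theta_j=r_j^{-2}\operatorname{Av}[g_j'\tanh\tau f_j]+o(1)$. Using (7), (a) and $a_3a_9/a_1^2=-\frac1{27}$, this becomes
$$L\theta_j=\frac{\eta}{27M_j}\big(-3W_j\sin\psi_j+9W_{j-1}\sin\psi_{j-1}\big)+O(\eta^{4/3}).$$
Consider $\frac{27}\eta(3L\theta_j-9L\theta_{j+1})$ for $j<k$. The coefficient of $-\sin\psi_j$ is $9W_j/M_j+81W_j/M_{j+1}\ge63$. The coefficients of $\sin\psi_{j-1}$ and $\sin\psi_{j+1}$ lie in $[0,27]$. So $X=-\cos\psi_j$ satisfies
$$LX\le\frac\eta{27}|\sin\psi_j|\big(54-63|\sin\psi_j|\big)+O(\eta^{4/3}).$$
For $|X|\le\frac14$ this is at most $-c\eta$. By Lemma 4, $\{-\frac18\le X<\frac14\}$ is negligible, which proves (b). ∎

We now fix $p=e^{-B'k}$, with a constant $B'\ge4$ such that the non-regular configurations have probability at most $e^{-4k}$.

### 4.2 Approximate Reversibility

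For a family $\omega=(\omega_u(\sigma))$, write $\langle\omega\rangle=\mathbb E\sum_uA_u\omega_u$ and $\|\omega\|^2=\langle\omega^2\rangle$. Call $\omega$ *antisymmetric* if $\omega_u(\sigma^u)=-\omega_u(\sigma)$. Under the Gibbs distribution such a family has mean zero. We need to know that its mean under $q$ is of order $\alpha$, with a good coefficient.

The proof uses entropy dissipation, as in Holley [1971] and Liu, Mohanty, Raghavendra, Rajaraman & Wu [2024]. Its second-moment step follows Chatterjee [2007].

**Lemma 6**

(i) *For antisymmetric $\omega$ we have $|\langle\omega\rangle|=O(\alpha k\sqrt R)\,\|\omega\|$.*

(ii) *We have $\mathbb E|Lz_0|^2=O(k/N)$, and there is a number $r_*\in[\frac12,1]$ with $\mathbb E(r_0-r_*)^2=O(k^2/N)$.*

**Proof**
(i) Let $F=\ln(q/\pi)$ and $d=\|\nabla F\|$. Reversibility of $L$ gives
$$(qA_u)(\sigma^u)=e^{\nabla_uF(\sigma)}(qA_u)(\sigma). \tag{8}$$
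By (6), $|\nabla_uF|\le2\ln\Lambda=k/10$, and so $|F|\le nk$. Pairing $\sigma$ with $\sigma^u$ shows that $\langle\omega\rangle=-\langle\omega\tanh(\nabla F/2)\rangle$ for antisymmetric $\omega$. Hence
$$|\langle\omega\rangle|\le d\|\omega\|,\qquad -\mathbb E\,LF=\langle\nabla F\tanh(\nabla F/2)\rangle\ge d^2/k. \tag{9}$$
It remains to bound $d$. We apply (1) and (5) to $F$.

By (6), $\mathbb E(\nabla_uF)^2\le\Lambda d^2$ and $\mathbb E|\nabla_SF|\le(2\Lambda)^{|S|}d$. The terms of (1) with $|S|\ge3$ therefore contribute at most $\alpha^2d$.

For the pairs, the substitution $\sigma\mapsto\sigma^v$ and (8) give
$$\sum_{u\ne v}\mathbb E[A_uA_v\nabla_v\nabla_uF]=\sum_{u\ne v}\mathbb E\Big[\nabla_uF\cdot A_v\big(e^{\nabla_vF}A_u(\sigma^v)-A_u(\sigma)\big)\Big].$$
Replacing $e^{\nabla_vF}$ by 1 costs at most $\Lambda^5d^2$, since $|e^{\nabla_vF}-1|\le\Lambda^2|\nabla_vF|$. What remains is $\langle\nabla F\cdot Q\rangle$, where
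$$Q_u=\sum_{v\ne u}A_v\,\nabla_vA_u/A_u .$$
Together with (9) this yields $d^2/k\le\alpha d\|Q\|+\alpha\Lambda^5d^2+\alpha d+O(\alpha^2)$. Since $\alpha\Lambda^5=o(1/k)$,
$$d=O\big(\alpha k(1+\|Q\|)\big). \tag{10}$$

We have $\tau|J_{uv}|\le1$, and $\ln A_u$ has bounded first and second derivatives in $\tau h_u$. Hence
$$|Q_u|=O\Big(\tau|Lh_u|+\tau^2\sum_vJ_{uv}^2\Big). \tag{11}$$
This is $O(k)$ for all units, so (10) already gives $d\le1/n$. For motor units it is $O(1)$, because there $\sum_v|J_{uv}|\le3/k$.

To treat the gear units, let $h=\sum_v\ell_v\sigma_v$ with $\sum_v|\ell_v|\le2$. Then
$$\mathbb E(Lh)^2=\big\langle\nabla h\cdot(Lh+\tfrac12\nabla Lh)\big\rangle-\tfrac12\langle\nabla h\cdot\nabla Lh\rangle .$$
The first family is antisymmetric and has norm $O(1)$. In the second, $|\nabla_vLh|\le(2+4\tau)\max_u|\ell_u|$. By (9),
$$\mathbb E(Lh)^2=O\big(k\max_u|\ell_u|+1/n\big). \tag{12}$$
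For $u$ in gear $j$ we have $\max_v|J_{uv}|\le1/M_j$. So (11) and (12) give $\mathbb EQ_u^2=O(k^3/M_j)$. Altogether $\|Q\|^2=O(R+k^4)=O(R)$, and (i) follows from (9) and (10).

(ii) The first statement is (12) for the real and imaginary parts of $z_0$. The field on gear 0 is $r_0\cos(\varphi-\theta_0)$ plus a trigonometric polynomial with coefficients $O(1/R)$. Thus
$$Lz_0=(I_0(r_0)-r_0)e^{i\theta_0}+O(k/R),\qquad I_0(r)=\operatorname{Av}[\cos\varphi\,\tanh(\tau r\cos\varphi)].$$
The function $I_0$ maps $[\frac12,1]$ into itself, and there $0\le I_0'\le4/\tau\le\frac12$. Its fixed point $r_*$ satisfies $|r-r_*|\le2|I_0(r)-r|$ on this interval. Regular configurations have $r_0\in[\frac12,1]$, so the second statement follows from the first. ∎

### 4.3 The Last Gear Turns

The position of the whole train is described by
$$\Omega=\sum_{j=0}^k3^{j-k}\psi_j .$$
The consensus favours $\Omega=0$. The next lemma shows that the parallel machine has no such preference.

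**Lemma 7** $\mathbb E\cos\Omega=O(1/k)$.

**Proof**
Put
$$\chi=\cos\Omega,\quad\Gamma=-Nr_*^2,\quad U=\sum_{u\text{ in motors}}w_u\Psi_u,\quad\Phi=3^{k-1}\Gamma\sin\Omega+\chi U.$$
Then $\Phi=O(3^kN)$. Each term of $U$ depends only on one motor and on $z_0$, and its first three derivatives in $z_0$ are bounded.

Start from a regular configuration and change at most three units, following the angles $\theta_j$ continuously. By (b), no $\psi_j$ with $j<k$ crosses the cut at $\pi/2$. The changes in the sum defining $\Omega$ then telescope. Modulo $2\pi$, $\Omega$ changes by $3^{1-k}$ times the change in $\theta_0$. With the locally defined function $Y=\Gamma\theta_0+U$ we obtain
$$\nabla_S\Phi=\chi\nabla_SY+O(3^{-k}N),\qquad1\le|S|\le3. \tag{13}$$

Apply (1) and (5) to $\Phi$. The error in (13), the non-regular configurations, the right side of (5) and the sets with $|S|\ge4$ contribute
$$O\big(\alpha n3^{-k}N+(e^{-4k}+\alpha^4n^4)3^kN\big)=o(\alpha^2).$$
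Writing $\mathbb E'$ for expectation restricted to regular configurations, we get
$$\mathbb E'\Big[\chi\sum_{1\le|S|\le3}\alpha^{|S|}A_S\nabla_SY\Big]=o(\alpha^2).$$
Apart from single gear units, the sets $S$ contribute to the inner sum as follows.

- Sets contained in one motor give, in total, exactly $\alpha\sum_{u\text{ in motors}}w_u(\bar\sigma_u-\sigma_u)$, by Lemma 2(i).
- Pairs in gear 0 give $O(\alpha^2(N|Lz_0|^2+1))$. This follows from Taylor's formula, since $Y$ has derivatives $O(N)$ in $z_0$ and $|\nabla_uz_0|=2/N$.
- Pairs of a motor unit and a unit of gear 0 similarly give $O(\alpha^2R(|Lz_0|+1/N))$.
- Other pairs give zero, and other triples give $O(\alpha^3n^3N)=o(\alpha^2)$.

By Lemma 6(ii), the last three items have expected absolute value $O(\alpha^2k)$. Divide by $\alpha$ and substitute Lemma 3, using $\rho_u=-2\sigma_uA_u$. The result is
$$T\big(\mathbb E'[\chi r_0^2]+O(1/k)\big)=\mathbb E'\Big[\chi\sum_{u\text{ in gears}}A_u(\nabla_uY+2\sigma_uw_u)\Big]+O(\alpha k). \tag{14}$$

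Define $\omega_u=0$ for motor units, and
$$\omega_u(\sigma)=\nabla_u\Phi(\sigma)+\big(\chi(\sigma)+\chi(\sigma^u)\big)\sigma_uw_u$$
for gear units. This family is antisymmetric. By (13), the right side of (14) equals $\langle\omega\rangle+O(\alpha k)$.

We now estimate $\|\omega\|^2$. Non-regular configurations contribute $O(n9^kN^2e^{-4k})=o(1)$, so consider regular ones. For $u$ in gear $j\ge1$ we have $\nabla_uY=0$ and $w_u=O(3^{-j})$. These gears contribute $O(\sum_{j\ge1}9^{-j}M_j)=O(M)$. For $u$ in gear 0,
$$w_u=-r_0\sin(\varphi_u-\theta_0)+O(1/R),\qquad\nabla_uY=2\sigma_u\frac{r_*^2}{r_0}\sin(\varphi_u-\theta_0)+O(1/R).$$
Hence $\omega_u=O(|r_0-r_*|+1/R)$, and gear 0 contributes $O(k^2)$ by Lemma 6(ii).

Thus $\|\omega\|=O(\sqrt M)$. By Lemma 6(i), the right side of (14) is $O(\alpha k\sqrt{RM})=O(\alpha k^{30})$. Since $T\ge c\alpha k^{31}$, we find $\mathbb E'[\chi r_0^2]=O(1/k)$. Replacing $r_0$ by $r_*$, as Lemma 6(ii) allows, completes the proof. ∎

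### 4.4 Proofs of the Theorems

**Proof of Theorem 2**
By Lemmas 5 and 7, with $q$-probability at least $\frac14$ the configuration is regular and $\cos\Omega\le\frac12$. Fix such a configuration. Then $|\Omega|\ge\pi/3$, while the terms of $\Omega$ with $j\le k-3$ contribute at most $\pi/12$. So $|\psi_j|\ge\frac12$ for some $j\ge k-2$. For this $j$ we have $\cos\psi_j\le\cos\frac12$ and $W_j\ge N/2$.

Items 2 and 3 of Definition 3 contribute $\eta\sum_{l=0}^kW_l\operatorname{Re}Z_l$ to $H$, where
$$Z_l=-z_l^{(3)}\,\overline{z_{l+1}^{(9)}}=|a_3a_9|e^{i\psi_l}+O(\eta^{1/3}).$$
Rotate the states of gears $k,k-1,\dots,0$ in turn by multiples of $2\pi/m$, moving the motors along with gear 0. This leaves the rest of $H$ and every $|Z_l|$ unchanged. The rotations can be chosen to make every $\arg Z_l$ of order $1/m$. The loss is therefore at least
$$\eta W_j(|Z_j|-\operatorname{Re}Z_j)-O(n/m)\ge cN.$$

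It remains to pass from $q$ to $\mu$. Since $P(\sigma,\sigma)\ge\frac12$, we can write $P=\frac12(I+P')$ with $P'$ stochastic. Then $P^t$ is a binomial mixture of powers of $P'$. The binomial distributions with parameters $(t,\frac12)$ and $(t+1,\frac12)$ are at total variation distance $O(t^{-1/2})$. Hence $\|\mu P-\mu\|_1=O(t^{-1/2})$ and $\|q-\mu\|_1=O(p^{-1}t^{-1/2})$. This tends to zero for $t\ge p^{-3}=e^{3B'k}$. ∎

**Proof of Theorem 1**
Let $k=\lceil\ln(1/\alpha)\rceil$, and let $k_0$ be a large constant. We first define a *block*. If $k<k_0$, it is one trap. Otherwise it is the disjoint union of the gear machine and $N$ traps whose strengths are multiplied by 500. A block has width at most 7000, and its number of units is $s=O(n^{24/25})$.

If $D$ is large enough, a block has expected loss at least $cs$ for every $\tau$, every initial configuration and every $t\ge(2/\alpha)^D$. For $k<k_0$ this is Lemma 1(i). Otherwise, use Lemma 1(ii) for $\tau\le1/\eta$, Theorem 2 for $1/\eta\le\tau\le k/100$, and Lemma 1(iii) for $\tau\ge k/100$.

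Take $\lfloor n/s\rfloor$ disjoint blocks, and add unconnected units of zero bias to reach $n$ units. The blocks evolve independently, and each has loss in $[0,7000s]$. By Hoeffding's inequality, the total loss is at least $cn$ except with probability $\exp(-cn/s)\le\exp(-n^{1/30})$. Finally divide all strengths by 7000, which only rescales $\tau$ and the loss. Letting $t\to\infty$ gives the stationary statement. ∎

## 5 Implications

**The extended consensus.** For a fair machine, Zwietering & Aarts [1989, Theorem 4] write the extended consensus as $(1-\alpha)2C+\alpha S$. Their pseudo consensus equals $S=2C+\sum_u\max(\Delta C(u),0)$. At width 1, every maximizer of the extended consensus therefore has loss at most $\alpha n/2$.

Theorem 1 excludes every corrected guarantee of this kind. There is no bound $\epsilon(\alpha)n$ on the expected stationary loss with $\epsilon(\alpha)\to0$ as $\alpha\to0$, even if $\tau$ is optimized for each machine. Letting $\alpha$ decrease as any power of $n$ does not help either.

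**Limited parallelism.** Suppose that adjacent units are never selected together, so that $\pi$ is stationary. Start in an optimal configuration $x_*$. At every time, a configuration $x$ then has probability at most $\pi(x)/\pi(x_*)$. For $\tau\ge1/\delta$, a loss of $\delta n$ or more thus has probability at most $(2/e)^n$.

With independent selection and, say, $\alpha=n^{-100}$, the machine of Theorem 1 reaches such a loss with high probability after polynomially many trials. Moreover, at the fixed value $\tau=1/\delta$, the total variation distance between its stationary distribution and $\pi$ tends to 1.

**A converse.** The exponent $1/100$ cannot be raised above 1, as a standard perturbation argument shows.

**Theorem 3** *For every machine with $n$ units and width at most 1, every $\tau>0$ and every $\alpha\le1/n$, the expected stationary loss is at most*
$$n\Big(\frac{\ln2}\tau+4\alpha n^3(1+e^\tau)^n\Big).$$
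*If $\ln(1/\alpha)/n\to\infty$, this is $o(n)$ for $\tau=\ln(1/\alpha)/(2n)$.*

**Proof**
The stochastic matrix $P_0=I+\alpha L$ has stationary distribution $\pi$. Its rows are within total variation distance $\alpha^2n^2$ of those of $P$.

In $t=\lceil n/\alpha\rceil$ steps, $P_0$ selects every unit with probability at least $1-ne^{-n}\ge\frac12$. So from any configuration it ends with all units off with probability at least $\beta=\frac12(1+e^\tau)^{-n}$. The total variation distance $d$ between the two stationary distributions therefore satisfies $d\le t\alpha^2n^2+(1-\beta)d$. This gives $d\le4\alpha n^3(1+e^\tau)^n$.

The loss never exceeds $n$. Its mean under $\pi$ is at most the entropy of $\pi$ divided by $\tau$, and hence at most $(n\ln2)/\tau$. ∎

## 6 Conclusions

For machines of width 1 with independent selection, we have bounded the amount of parallelism that guarantees a vanishing stationary loss per unit. It is necessary that $\ln(1/\alpha)>n^{1/100}$, and sufficient that $\ln(1/\alpha)/n\to\infty$. The failure does not require a very low temperature. Theorem 2 applies at a fixed $\tau$, where all acceptance probabilities are bounded away from 0 and 1, and the strengths between distinct units tend to zero.

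The constants have not been optimized, and the true exponent remains open. Our machines depend on $\alpha$, and their degrees grow as a power of $\ln(1/\alpha)$. We have not shown that Theorem 1 holds with bounded degree. The theorem also keeps $\tau$ fixed, so it does not exclude annealing schedules that stop before the gears have had time to turn.
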